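\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tcO}{\tilde{\mathcal{O}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\round}{round}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Private anonymized histograms by rounding block averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anonymized histogram records the counts in a dataset and forgets their labels. Suresh showed that it can be released with pure differential privacy, near-optimal $\ell_1$ error, and sub-linear run time. We give a short proof of this theorem using one mechanism for both the low and high privacy regimes. The mechanism groups the sorted counts into blocks of doubling lengths, adds noise to each block sum, and rounds each block average. Rounding removes the noise from long blocks, which makes histogram splitting, data-dependent smoothing boundaries, and isotonic regression unnecessary. For $n$ items, the expected run time is $\tcO(\sqrt n)$ in both regimes.
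\end{abstract}

\section{Introduction}

Let $\cX$ be a countably infinite set of labels. A dataset $D$ assigns an integer count $n_z(D)\ge 0$ to each label $z$, with finitely many counts positive. Its \emph{anonymized histogram} $h(D)$ is the multiset of positive counts, and its number of items $n$ is their sum. For example, the counts $(2,0,5,2)$ give $h=\{5,2,2\}$ and $n=9$.

We write $x_1\ge x_2\ge\cdots$ for the \emph{sorted counts} of $h$, padded with zeros, and call the index $i$ a \emph{rank}. The \emph{prevalence} $\varphi_r$ is the multiplicity of $r$ in $h$, and the \emph{prevalence form} of $h$ lists the pairs $(r,\varphi_r)$ with $\varphi_r>0$. In the example, $x=(5,2,2,0,\ldots)$ and the prevalence form is $\{(2,2),(5,1)\}$.

Password frequency lists~\cite{blocki} and degree distributions of social networks~\cite{hay09} are anonymized histograms, and so are the inputs to estimators of symmetric distribution properties~\cite{suresh}. All of these can be sensitive. This paper gives a simpler proof of the main theorem of Suresh~\cite{suresh} on releasing them privately.

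\section{Differential privacy}

\subsection{Definitions}

A randomized mechanism $\cM$ is $\epsilon$-differentially private ($\epsilon$-DP)~\cite{dwork} if
\[
\Pr(\cM(h)\in S)\le e^{\epsilon}\Pr(\cM(h')\in S)
\]
for all neighboring inputs $h,h'$ and all sets $S$ of outputs. We work in the global model, where the mechanism sees all of $h$. Neither $n$ nor an upper bound on it is public.

\subsection{Distance measure}

Neighbors and error are both defined through the best labeling of two histograms:
\begin{equation}
\label{eq:distance}
\ell_1(h,h')\eqdef\min_{D,D':\,h(D)=h,\ h(D')=h'}\ \sum_{z\in\cX}|n_z(D)-n_z(D')|.
\end{equation}
\begin{definition}
Histograms at $\ell_1$ distance one are called neighbors.
\end{definition}
We need only one fact about this distance.
\begin{lemma}[Appendix~\ref{app:distance}]
\label{lem:distance}
The sorted counts of two neighbors differ at exactly one rank, and there they differ by one.
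\end{lemma}

\section{Previous and new results}

\noindent\textbf{Previous results}: Hay et al.~\cite{hay09,hay10} added noise to the sorted counts and applied isotonic regression. Blocki, Datta, and Bonneau~\cite{blocki} obtained $\ell_1$ error $\cO(\sqrt n/\epsilon)$ from the exponential mechanism. Suresh~\cite[Theorem~1]{suresh} improved this to $\cO(\sqrt n e^{-c\epsilon})$ for $\epsilon>1$ and $\cO(\sqrt{(n/\epsilon)\log(2/\epsilon)})$ for $\epsilon\le1$. His mechanism, \textsc{PrivHist}, makes a randomized split into small and large counts, protected by fake counts. For $\epsilon\le 1$ it also smooths the prevalences onto boundaries chosen partly from noisy counts. Both regimes use isotonic regression.

The closest later work is by Manurangsi~\cite{manurangsi}, who split by rank instead. For $\epsilon\ge1$ and a public upper bound $n$, this gives a short proof of the sharper bound $\cO(\sqrt n e^{-\epsilon})$. It uses counts for one part, cumulative prevalences for the other, and a projection for each. For $\epsilon\le1$, he notes that his idea simplifies the split, but that the split is not the most complicated step there. He also shows that the factor $\sqrt{\log(1/\epsilon)}$ is necessary when $\epsilon>(\log n)/n$. Ghazi et al.~\cite{ghazi} post-process a noisy labeled histogram. Their method extends to other privacy models, with a worse dependence on $n$ and $\epsilon$.

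\medskip
\noindent\textbf{New results}: We prove Suresh's theorem with a different mechanism, \textsc{BlockHist}. Throughout, $\log$ has base two. Implied constants depend only on the constant in the hypothesis $\epsilon=\Omega(1/n)$. Run time counts arithmetic operations and draws of geometric random variables at unit cost.

\begin{theorem}[Appendices~\ref{app:privacy} and~\ref{app:utility}]
\label{thm:main}
For every $\epsilon>0$, the pair $(H,N)$ returned by \textsc{BlockHist} is $\epsilon$-DP. Suppose that the input $h$ has $n\ge1$ items and is given in prevalence form. For $\epsilon>1$,
\[
\EE[\ell_1(h,H)]=\cO\bigl(\sqrt n\, e^{-\epsilon/20}\bigr)
\quad\text{and}\quad
\EE|N-n|\le e^{-\epsilon/40}.
\]
For $1\ge\epsilon=\Omega(1/n)$,
\[
\EE[\ell_1(h,H)]=\cO\left(\sqrt{\frac n\epsilon\log\frac2\epsilon}\right)
\quad\text{and}\quad
\EE|N-n|=\cO\left(\frac1\epsilon\right).
\]
In both cases $H$ is computed in prevalence form in expected time $\cO(\sqrt n\log^2(2n))$.
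\end{theorem}

This gives every guarantee of \cite[Theorem~1]{suresh}, with its unspecified constant $c$ equal to $1/40$.\footnote{The condition $n\ge1$ is implicit there. A pure DP mechanism with zero error on the empty histogram must return the empty histogram on every input.} We do not recover the sharper exponent of~\cite{manurangsi}. The proof is self-contained.

\medskip
\noindent\textbf{Time complexity}: For $\epsilon\le1$, the run time improves on the bound $\tcO(\sqrt{n/\epsilon}+1/\epsilon)$ of~\cite{suresh}.

\medskip
\noindent\textbf{Relation to earlier techniques}: Approximating a monotone function on fixed intervals of geometrically growing length is due to Birg\'e~\cite{birge}. Perturbing sorted counts goes back to~\cite{hay09,hay10}, and averaging over groups is a known way to reduce noise~\cite{kellaris}. We take the private estimate of $n$ from~\cite{suresh}, whose smoothing step can itself be read as block averaging of cumulative prevalences. Sampling only the relevant noise variables is in the spirit of~\cite{cormode}. What we add is the use of rounding to remove noise (Lemmas~\ref{lem:round} and~\ref{lem:noise}). In~\cite{suresh}, rounding is a final correction that may double the error. Here it is what allows us to treat all counts in the same way.

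\section{\textsc{BlockHist}}

\subsection{Approach}

We first explain the mechanism informally. The proofs are in the appendix.

\medskip
\noindent\textbf{A high-error algorithm}: Adding noise to each of $x_1,\ldots,x_n$ gives error linear in $n$. Most of these measurements are redundant, because a non-increasing sequence with sum $n$ changes little at large ranks.

\medskip
\noindent\textbf{Blocks}: Cut the ranks into $k$ blocks of length $1$, then $k$ of length $2$, then $k$ of length $4$, and so on. Replacing the counts by their block averages costs $\cO(n/k)$, and the vector of block sums has sensitivity one. There are about $k\log n$ blocks, however, so paying for the noise in all of them loses a factor that depends on $n$.

\medskip
\noindent\textbf{Rounding}: Noise $Z$ moves the average of a block of length $w$ by $Z/w$. Suppose $|Z|<w/4$. If the counts in the block are nearly constant, their average is close to an integer and rounding erases the noise. Otherwise the noise is no larger than the cost of averaging, up to a constant factor, and we have already paid that cost. Hence we pay for $Z$ only when $w\le4|Z|$.

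\subsection{Low and high privacy regimes}

For $\epsilon>1$, the noise is non-zero with probability $e^{-\Omega(\epsilon)}$ and matters for about a constant number of lengths. For $\epsilon\le1$, it has size about $1/\epsilon$ and matters for about $\log(2/\epsilon)$ lengths. In either case its total cost is $\cO(k\sigma)$, with $\sigma$ defined below. Balancing $k\sigma$ against $n/k$ gives error $\cO(\sqrt{n\sigma})$. The two regimes differ only in the value of $\sigma$.

\medskip
\noindent\textbf{Privacy budget allocation}: Any fixed division of $\epsilon$ gives bounds of the same form up to constant factors. We spend $0.9\epsilon$ on $N$ so that $\EE|N-n|\le e^{-c\epsilon}$ holds with no leading constant for all $\epsilon>1$.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\begin{center}Algorithm \textsc{BlockHist}\end{center}
\textbf{Input}: a histogram $h$ with sorted counts $x$ and $n$ items, and $\epsilon>0$.\\
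\textbf{Parameters}: $\epsilon_1=0.9\epsilon$, $\epsilon_2=0.1\epsilon$, and
$\sigma=\begin{cases}e^{-\epsilon_2}&\text{if }\epsilon>1,\\ \frac1\epsilon\log\frac2\epsilon&\text{if }\epsilon\le1.\end{cases}$\\
\textbf{Notation}: $G$ is the two-sided geometric distribution (Appendix~\ref{app:geometric}), and $\round(t)=\lfloor t+1/2\rfloor$.
\begin{enumerate}
\item Let $N=\max(n+Z_0,0)$ with $Z_0\sim G(e^{-\epsilon_1})$, and let $k=\lfloor\sqrt{N/\sigma}\rfloor$. If $k=0$, return the empty histogram and $N$.
\item Cut $1,2,3,\ldots$ into consecutive blocks, with $k$ blocks of length $2^j$ for $j=0,1,2,\ldots$ in turn. Let $\cB$ be the set of blocks whose first rank is at most $2N$.
\item For $B\in\cB$, let $S_B=\sum_{i\in B}x_i+Z_B$, with independent $Z_B\sim G(e^{-\epsilon_2})$.
\item Let $y_B=\max(\round(S_B/|B|),0)$. Let $H$ consist of $|B|$ copies of $y_B$ for each $B\in\cB$ with $y_B>0$. Return $(H,N)$.
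\end{enumerate}
\end{minipage}}
\end{center}

\appendix

\begin{center}
{\Large Appendix: Private anonymized histograms by rounding block averages}
\end{center}

\noindent We write $a\lesssim b$ for $a=\cO(b)$, and $\EE_N$ for expectation conditioned on $N$.

\section{Geometric mechanism}
\label{app:geometric}

\begin{definition}[\cite{ghosh}]
For $\alpha=e^{-\eta}$ with $\eta>0$, the distribution $G(\alpha)$ puts mass $\frac{1-\alpha}{1+\alpha}\alpha^{|z|}$ on each integer $z$.
\end{definition}
The masses of consecutive integers are within a factor $e^{\eta}$ of each other. For $Z\sim G(\alpha)$, summing geometric series gives
\begin{equation}
\label{eq:moments}
\Pr(Z\ne0)\le2\alpha,\qquad
\EE|Z|=\frac1{\sinh\eta}\le\frac1\eta,\qquad
\EE[Z^2]=\frac{2\alpha}{(1-\alpha)^2}\le\frac2{\eta^2}.
\end{equation}
Since $|N-n|\le|Z_0|$, in both regimes of Theorem~\ref{thm:main} we have
\begin{equation}
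\label{eq:N}
\EE|N-n|\le\frac1{\sinh\epsilon_1}\le\frac1{\epsilon_1}
\qquad\text{and hence}\qquad \EE[N]\lesssim n.
\end{equation}

\section{Properties of the distance metric}
\label{app:distance}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
By~\eqref{eq:distance}, one of the neighbors, say $h'$, arises from the other, $h$, by changing one count $r\ge0$ to $r+1$. Increase by one the first entry equal to $r$ in the sorted counts of $h$. All earlier entries are at least $r+1$, so the sequence stays sorted. It is therefore the sequence of sorted counts of $h'$.
\end{proof}

\section{Privacy analysis of \textsc{BlockHist}}
\label{app:privacy}

Consider two neighbors. Their numbers of items differ by one, so the probabilities of any value of $N$ are within a factor $e^{\epsilon_1}$. Given $N$, the blocks are disjoint and are the same for both inputs. By Lemma~\ref{lem:distance}, at most one block sum differs, and it differs by one. The conditional probabilities of any value of $(S_B)_{B\in\cB}$ are therefore within a factor $e^{\epsilon_2}$, where we take $\cB=\emptyset$ if $k=0$. Multiplying the two factors shows that $(N,(S_B)_{B\in\cB})$ is $\epsilon$-DP. The output is a function of this pair, so it is $\epsilon$-DP too.

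\section{Utility analysis of \textsc{BlockHist}}
\label{app:utility}

Fix $N$ with $k\ge1$. For a block $B=\{a,\ldots,b\}$, let $V_B\eqdef\sum_{i\in B}(x_i-x_b)\ge0$. We first show that the counts vary little within blocks.

\begin{lemma}
\label{lem:blocks}
$\sum_{B\in\cB}V_B\le n/k$.
\end{lemma}
\begin{proof}
The blocks shorter than $B$ all precede it and contain $k(|B|-1)$ ranks, so $|B|-1<a/k$. Hence
\[
V_B\le(|B|-1)(x_a-x_b)\le\frac ak\sum_{i=a}^{b-1}(x_i-x_{i+1})\le\frac1k\sum_{i\in B}i\,(x_i-x_{i+1}).
\]
Sum over $B$ and use $\sum_{i\ge1}i(x_i-x_{i+1})=\sum_{i\ge1}x_i=n$.
\end{proof}

The next lemma shows that we need not pay for noise that is small compared to the length of its block.

\begin{lemma}
\label{lem:round}
For every $B\in\cB$,
\[
\sum_{i\in B}|x_i-y_B|\le5V_B+4|Z_B|\,\indic_{4|Z_B|\ge|B|}.
\]
\end{lemma}
\begin{proof}
Write $S_B/|B|=x_b+t$, where $t=(V_B+Z_B)/|B|$. Since $x_b$ is a non-negative integer,
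\[
|y_B-x_b|\le|\round(t)|\le2|t|\,\indic_{|t|\ge1/2}.
\]
Let $M=\max(V_B,|Z_B|)$. Then $|t|\le2M/|B|$, and so
\[
|B|\cdot|y_B-x_b|\le4M\,\indic_{4M\ge|B|}\le4V_B+4|Z_B|\,\indic_{4|Z_B|\ge|B|}.
\]
The lemma follows because $\sum_{i\in B}|x_i-y_B|\le V_B+|B|\cdot|y_B-x_b|$.
\end{proof}

We now sum the remaining noise over all block lengths.

\begin{lemma}
\label{lem:noise}
If $Z\sim G(e^{-\epsilon_2})$, then $\sum_{j\ge0}\EE\bigl[|Z|\,\indic_{4|Z|\ge2^j}\bigr]\lesssim\sigma$.
\end{lemma}
\begin{proof}
Term $j$ is at most $\EE|Z|$, and also at most $4\cdot2^{-j}\EE[Z^2]$. For any integer $L\ge0$, the sum is therefore at most $L\,\EE|Z|+8\cdot2^{-L}\EE[Z^2]$. Now apply~\eqref{eq:moments}. For $\epsilon>1$, the choice $L=0$ gives $\cO(e^{-\epsilon_2})$. For $\epsilon\le1$, the choice $L=\lceil\log(1/\epsilon)\rceil$ gives $\cO(\frac1\epsilon\log\frac2\epsilon)$.
\end{proof}

To bound $\ell_1(h,H)$, use the ranks as labels in~\eqref{eq:distance}. Compare $x_i$ with $y_B$ if $i\in B\in\cB$, and with $0$ otherwise. Ranks of the second kind exceed $2N$, and $x_i=0$ for $i>n$, so they contribute at most $n\indic_{2N<n}$. There are at most $k$ blocks of each length, so Lemmas~\ref{lem:blocks}--\ref{lem:noise} give
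\[
\EE_N[\ell_1(h,H)]\lesssim\frac n{k+1}+k\sigma+n\indic_{2N<n}.
\]
This also holds when $k=0$, since the error is then $n$.

The middle term is at most $\sqrt{N\sigma}$. If $2N\ge n$, the last term vanishes and the first is at most $\sqrt{2n\sigma}$, because $k+1>\sqrt{N/\sigma}$. If $2N<n$, the first and last terms are each at most $n<2|N-n|$. Taking the expectation over $N$, and using $\EE\sqrt N\le\sqrt{\EE[N]}\lesssim\sqrt n$, we obtain
\begin{equation}
\label{eq:total}
\EE[\ell_1(h,H)]\lesssim\sqrt{n\sigma}+\EE|N-n|.
\end{equation}

\subsection{Low privacy regime}

Let $\epsilon>1$, so that $\sqrt{n\sigma}=\sqrt n\,e^{-\epsilon/20}$. We have $\sinh(0.9)>1.026>e^{1/40}$, and $\sinh(0.9+s)\ge e^s\sinh(0.9)$ for $s\ge0$. Thus~\eqref{eq:N} gives
\[
\EE|N-n|\le e^{-1/40-0.9(\epsilon-1)}\le e^{-\epsilon/40}.
\]
The middle expression is $\cO(e^{-\epsilon/20})$, so~\eqref{eq:total} yields $\EE[\ell_1(h,H)]\lesssim\sqrt n\,e^{-\epsilon/20}$.

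\subsection{High privacy regime}

Let $1\ge\epsilon=\Omega(1/n)$. By~\eqref{eq:N}, $\EE|N-n|\lesssim1/\epsilon\lesssim\sqrt{n/\epsilon}$. Hence~\eqref{eq:total} yields $\EE[\ell_1(h,H)]\lesssim\sqrt{(n/\epsilon)\log(2/\epsilon)}$.

\subsection{Time complexity}

If $h$ has $d$ distinct counts, then $n\ge1+\cdots+d$, so $d\le\sqrt{2n}$. Sorting the input pairs represents $x$ as $d$ constant runs followed by zeros. We store the last rank of each run and the prefix sum of $x$ up to that rank.

Fix $N$ with $k\ge1$ and put $u=n+N+17$. A block of length $w$ starts at rank at least $w$. Hence at most $\log(4N)$ lengths occur in $\cB$, and $|\cB|\le\min(2N,k\log(4N))$. Each of the following takes time $\cO(\log u)$: locating a block from its index, finding the block that contains a given rank, and computing a block sum by binary search among the runs.

Mark a block of $\cB$ if it contains the last rank of a run or if $Z_B\ne0$. On an unmarked block $x$ is constant and there is no noise, so $y_B$ equals that constant. It therefore suffices to visit the marked blocks.

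The blocks with $Z_B\neq0$ can be generated directly. The gaps between their indices are independent one-sided geometric variables with success probability $p=\Pr(Z_B\ne0)$. Each non-zero $Z_B$ is a uniform sign times a geometric variable on $\{1,2,\ldots\}$. Since $p\le\min(1,2e^{-\epsilon_2})\le2\sqrt\sigma$, the number $m$ of marked blocks satisfies
\[
\EE_N[m]\le d+pk\log(4N)\le\sqrt{2n}+2\sqrt N\log(4N).
\]

Overwrite $x$ with $y_B$ on each marked block, and delete all ranks after the last block of $\cB$. This leaves $\cO(d+m)$ runs. Sorting them by value, merging equal values, and dropping zeros gives the prevalence form of $H$. The total time is $\cO((d+m)\log u)$, so its expectation given $N$ is $\cO(\sqrt u\log^2u)$. The same bound holds when $k=0$. The function $\sqrt u\log^2u$ is concave for $u\ge17>e^{2\sqrt2}$. By Jensen's inequality and~\eqref{eq:N}, the expected run time is $\cO(\sqrt n\log^2(2n))$. This completes the proof of Theorem~\ref{thm:main}. \qed

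\end{document}
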